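# Link conditions for ill-posed inverse problems: from the solution to its derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates of convergence for the $s$-th derivative of the solution of $r=T\varphi$, when $\varphi$ has regularity $p$ in a Hilbert scale, rest on a link condition that is postulated separately for each pair $(p,s)$. We determine how these conditions are related. With no restriction on the link function, the condition at $(p,s)$ implies the one at $(p',s')$, for all operators and scales, if and only if $s'\ge s$ and $p'-2s'\le p-2s$. In particular, the condition for $\varphi$ implies the conditions for its derivatives. If $T$ smooths at least polynomially at every resolution, the condition depends only on $p-2s$. The proof rests on a two-sided form of Furuta's operator inequality, which holds up to a constant for every continuous increasing function. We deduce that a linked operator in a compact scale is diagonal in a Riesz basis adapted to the scale. Under a concavity restriction, we also obtain the sharp effect of operator error on derivative estimation. In an instrumental regression with a kinked first stage, the link condition holds exactly when $p<2s+1/2$.

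**Keywords:** Inverse problem, Hilbert scale, Link condition, Furuta inequality, Derivative estimation, Instrumental variable

**JEL classifications:** Primary C14; secondary C26

## 1 Introduction

Deconvolution and instrumental regression both define the function of interest $\varphi$ through an equation
$$r=T\varphi ,\tag{1.1}$$
in which $r$, and often the linear operator $T$, must be estimated. The regularity of $\varphi$ is measured in a Hilbert scale $(H_q)$ generated by an operator $B$, whereas regularized estimators are built from the spectrum of $T$. An assumption is needed to connect the two.

Johannes, Van Bellegem, and Vanhems (2009), henceforth JVV, use the following one. For $\varphi\in H_p$, their Assumption 2.2 requires an increasing function $\kappa$ such that
$$\|\kappa(T^*T)g\|\asymp\|g\|_{-p}.\tag{1.2}$$
To estimate the $s$-th derivative they pass to $T_s=TB^{-s/2}$ and make a new assumption, their Assumption 2.3:
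$$\|\kappa(T_s^*T_s)g\|\asymp\|g\|_{s-p}.\tag{1.3}$$
When $T^*T$ and $B$ do not commute, the eigenfunctions of $T_s^*T_s$ change with $s$, so (1.3) appears to be a new restriction for each derivative. Is it one?

We show that it is not. Condition (1.2) implies (1.3) for every operator, scale and link function, and it does so even when $p$ is replaced by $p+2s$ in (1.3). Under a mild growth condition the converse also holds, and the whole family (1.3) depends only on $p-2s$. The assumption thus becomes weaker as the order of the derivative increases. Examples show that the range of these implications cannot be enlarged.

The usual tool for such questions is operator monotonicity, which requires $\kappa^2$ to be essentially concave. We use instead an inequality that plays the two halves of (1.2) against each other and holds for every increasing function (Theorem 3.2). Its one-sided analogue fails even for powers.

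The result has statistical consequences. With a known operator and a compact scale, a link of arbitrarily small order reduces the white noise problem to a sequence model, for every regularity of $\varphi$. With an operator of smoothing order $a$ observed with error $h$, the term $h^{(p-s)/(a+s)}$ in the error bound of JVV's Theorem 4.1 improves to $h^{(p-s)/a}$, and this exponent is optimal. We apply the new bound to instrumental regression, including a model in which the more common direct link between $T$ and the scale fails.

Section 2 states the assumptions and reviews earlier work. Section 3 compares the link conditions, and Section 4 treats the unknown operator. The longer proofs are in the Appendix.

## 2 Structural assumptions

### 2.1 Hilbert scale

Let $B\ge I$ be self-adjoint on a Hilbert space $H$, and put $\Lambda=B^{-1/2}$. The space $H_q$ has norm $\|g\|_q=\|\Lambda^{-q}g\|$. The operator $T$ is bounded from $H$ into a Hilbert space, and $T_s=T\Lambda^s$. The scale is *compact* if $\Lambda$ is compact. In the *periodic Sobolev scale*, $H=L^2[0,1]$ and $\Lambda$ multiplies frequency $j$ by $1/\max(1,|j|)$.

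For bounded nonnegative operators $M,N$ and $q>0$, we write $M\sim_qN$, with constant $d$, if
$$\|M^qg\|/d\le\|N^qg\|\le d\|M^qg\|\quad\text{for all } g\in H.$$
Three classical facts will be used.

**(F1)** If $M\sim_qN$ with constant $d$, then $M\sim_tN$ with constant $d^{t/q}$ for $0<t\le q$. This is Heinz's inequality.

**(F2)** Bounded operators $A_1,A_2$ have the same range if and only if $\|A_1^*g\|\asymp\|A_2^*g\|$. If $M\sim_t\Lambda$, then the range of $M^t$ is $H_t$, and $\|M^{-t}g\|\asymp\|g\|_t$ there with the same constant (Douglas, 1966).

**(F3)** If $\Lambda$ is compact and $M\sim_q\Lambda$, then $M$ is compact, and the ordered eigenvalues of $M$ and $\Lambda$ are comparable. This follows from the min-max principle.

### 2.2 Link condition

An *index function* is a continuous increasing bijection of $[0,\infty)$. Surjectivity is harmless, since these functions are applied to bounded operators. A function $f$ has *order at least $\eta$* if $f(x)/x^\eta$ is nondecreasing, and *positive order* if this holds for some $\eta>0$.

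**Condition $\mathrm L(p,s)$**, for $0\le s<p$. *There are an index function $\kappa$ and $d\ge1$ such that*
$$\|g\|_{s-p}/d\le\|\kappa(T_s^*T_s)g\|\le d\|g\|_{s-p}\quad\text{for all } g\in H.$$

Link functions for different pairs $(p,s)$ are best compared through the *profile* $\rho$, defined by
$$\kappa\big(\rho_s(x)^2\big)=x^{p-s},\qquad \rho_s(x):=x^s\rho(x).$$
Setting $N=\kappa(T_s^*T_s)^{1/(p-s)}$, we see that $\mathrm L(p,s)$ holds with profile $\rho$ exactly when $\rho_s$ is an index function and
$$T_s^*T_s=\rho_s(N)^2\quad\text{for some } N\sim_{p-s}\Lambda .\tag{2.1}$$

The profile describes how much $T$ damps frequency $1/x$. The finitely smoothing case is $\rho(x)=x^a$, which gives $\kappa(t)=t^{(p-s)/(2a+2s)}$. An infinitely smoothing case is $\rho(x)=\exp(-x^{-2a})$ near zero. Changing $\rho_s$ away from zero only affects $d$, so in this case the order of $\rho$ can be taken as large as we wish.

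### 2.3 Connection with the literature

Much of the literature starts from a *direct link*
$$\|Tg\|\asymp\|\rho(\Lambda)g\|;\tag{2.2}$$
see Natterer (1984), Nair, Pereverzev, and Tautenhahn (2005), Mathé and Tautenhahn (2006), and Chen and Reiss (2011). One can substitute $\Lambda^sg$ for $g$ in (2.2) and then apply an operator monotone function. For $\rho(x)=x^a$ this gives $\mathrm L(p,s)$ for $p\le a+2s$ (Engl, Hanke, and Neubauer, 1996, Chapter 8). The same substitution in (1.2) does not produce a function of $T_s^*T_s$.

Beyond that range, the link for $T_s$ has been assumed. Mathé (2019, Assumption 3) calls it a lifting condition, and Rastogi and Mathé (2023, Assumption 4 of the arXiv version) take it as their starting point. Table 1 places these norm equivalences in our notation.

| Assumption | Condition | Value of $p-2s$ |
|---|---|---|
| JVV, Assumption 2.2 | $\mathrm L(p,0)$ | $p$ |
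| JVV, Assumption 2.3 | $\mathrm L(p,s)$ | $p-2s$ |
| Natterer | $\mathrm L(a,0)$, $\rho=x^a$ | $a$ |
| Mathé, power link lifted by $u>1$ | $\mathrm L(s+u(a+s),s)$, $\rho=x^a$ | $ua+(u-1)s$ |
| Rastogi and Mathé, $q>1$ | $\mathrm L(q+1,1)$ | $q-1$ |

*Table 1: By Theorem 3.1, each row follows from $\mathrm L(p_0,0)$ with the same profile whenever $p_0>0$ is at least the last entry.*

## 3 Comparison of link conditions

### 3.1 Main results

**Theorem 3.1.** *Suppose $\mathrm L(p,s)$ holds with profile $\rho$. Let $0\le s'<p'$ and $p'-2s'\le p-2s$. Then $\mathrm L(p',s')$ holds with the same profile if*

*(i) $s'\ge s$, or*

*(ii) $s'<s$ and $\rho_{s'}$ has order at least $\eta>0$.*

*The new constant depends only on $d,p,s,p',s'$ and, in case (ii), on $\eta$.*

Thus $\mathrm L(p_0,0)$ always implies $\mathrm L(p,s)$ for $s<p\le p_0+2s$. For a profile of positive order and $p>2s$, the conditions $\mathrm L(p,s)$ and $\mathrm L(p-2s,0)$ are equivalent.

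The theorem follows from two operator inequalities. Both theorems are proved in Appendix A.

**Theorem 3.2.** *Let $f$ be an index function, let $q>0$, and let $\Lambda,M,N$ be bounded nonnegative operators.*

*(i) Suppose $M\sim_q\Lambda$ with constant $d$ and, for some $\sigma>0$,*
$$N^{2\sigma}f(N)^2=\Lambda^\sigma f(M)^2\Lambda^\sigma .$$
*Then $N\sim_{q+\sigma}\Lambda$ with constant $(2d)^{(q+\sigma)/\min(q,\sigma)}$.*

*(ii) Suppose $f$ has order at least $\eta>0$ and $f(M)^2=S^*f(N)^2S$, where $S$ is bounded and invertible and*
$$\|N^qSg\|\asymp\|N^qg\|\asymp\|N^qS^*g\|.$$
*Then $M\sim_qN$, with a constant depending only on $q$, $\eta$, $\|S^{\pm1}\|$ and the constants in this hypothesis.*

For $f(x)=x^a$, part (i) compares $(\Lambda^\sigma M^{2a}\Lambda^\sigma)^{(q+\sigma)/(a+\sigma)}$ with $\Lambda^{2(q+\sigma)}$. If $a\ge q$, this case follows from the inequality of Furuta (1987), which derives each half of the conclusion from the corresponding half of the hypothesis. Uchiyama (2006) extends such one-sided inequalities to classes built from operator monotone functions.

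If $a<q$, the one-sided statement fails with constant one (Tanahashi, 1996). Tensor powers of a counterexample show that it fails with any constant. Part (i) says that a two-sided hypothesis removes all conditions on the shape of $f$.

Part (ii) also shows that the link survives a change of variable.

**Proposition 3.3.** *Let $T$ satisfy $\mathrm L(p,0)$ with a profile of positive order. Let $S$ be bounded and invertible on $H$, and suppose that $S$ and $S^*$ map $H_p$ onto itself. Then $TS$ satisfies $\mathrm L(p,0)$ with the same profile.*

*Proof.* Write $T^*T=\rho(N)^2$ with $N\sim_p\Lambda$. The operators $N^p$, $SN^p$ and $S^*N^p$ all have range $H_p$. By (F2), Theorem 3.2(ii) applies to $S^*\rho(N)^2S$. □

### 3.2 Optimality of the range

**Proposition 3.4.** *Consider the periodic Sobolev scale, with $0\le s<p$ and $0\le s'<p'$. If $p'-2s'>p-2s$, or if $s'<s$, there is a bounded $T$ that satisfies $\mathrm L(p,s)$ but does not satisfy $\mathrm L(p',s')$ for any link function. In the first case the profile can be a power.*

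*Proof.* In the first case, fix $c$ with $p-2s<c<p'-2s'$, and fix $a\ge\max(p,p')$. Choose unit vectors $u_k$ with $\Lambda u_k=2^{-k}u_k$, $k\ge0$. Define $R$ by $Ru_{k+1}=u_k$ and $Ru_0=0$, with $R=0$ on the orthogonal complement. Then $\|R\|=1$ and $\Lambda^tR=2^tR\Lambda^t$. Put $T=\Lambda^a(I-2^{-c}R)$, so that
$$T_t=\Lambda^{a+t}J_t,\qquad J_t=I-2^{-c-t}R .$$

Let $q=p-s$. Since $c+s>q$, the operator $J_s$ is invertible. The identity $\Lambda^qJ_s=(I-2^{q-c-s}R)\Lambda^q$ gives $\|\Lambda^qJ_sg\|\asymp\|\Lambda^qg\|$. Write $T_s^*T_s=N^{2(a+s)}$. Lemma A.1, applied to $J_s$ and $J_s^{-1}$ with $\omega(x)=x^{a+s}$, gives $\|N^qg\|\asymp\|\Lambda^qJ_sg\|$. This proves $\mathrm L(p,s)$.

Suppose $\mathrm L(p',s')$ also holds. Let $t=\max(s,s')$ and $q'=p'-2s'+t$, and apply Theorem 3.1(i) to both conditions. The second gives $\|\kappa(T_t^*T_t)g\|\asymp\|\Lambda^{q'}g\|$ for some $\kappa$. By (F3), the eigenvalues $\mu_j$ of $T_t^*T_t$ satisfy both $\mu_j\asymp j^{-2(a+t)}$ and $\kappa(\mu_j)\asymp j^{-q'}$. Hence $\kappa(\mu_j)\asymp\mu_j^{\vartheta/2}$ with $\vartheta=q'/(a+t)\in(0,1]$, and Hölder's inequality yields
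$$\|\Lambda^{q'}g\|\le C\|T_tg\|^{\vartheta}\|g\|^{1-\vartheta}.$$
Take $g=\sum_{k\le n}2^{k(c+t)}u_k$, for which $J_tg=2^{n(c+t)}u_n$. The left side is at least one. The right side is $O(2^{n(c+t-q')})$, which tends to zero. This is a contradiction.

In the second case, choose a continuous nondecreasing $m$ with $0<m(x)\le x$ for $x>0$, constant on each interval $[2^{-k^2-k},2^{-k^2}]$. Let $T=m(\Lambda)^{s'}\Lambda^{-s'}$. Then (2.1) holds with $N=\Lambda$. But $T_{s'}^*T_{s'}$ has the same eigenvalue at the frequencies $2^{k^2}$ and $2^{k^2+k}$, so $\mathrm L(p',s')$ would force $2^{k(p'-s')}\le d^2$ for all $k$. □

### 3.3 Application 1: Reduction to a sequence model

**Proposition 3.5.** *Let $\Lambda$ be compact with eigenvalues $x_1\ge x_2\ge\cdots$, and let $\mathrm L(p_0,0)$ hold with profile $\rho$. For every $s\ge0$ there are vectors $b_j$, orthonormal vectors $e_j$ and numbers $z_j\asymp x_j$ such that*
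$$Tb_j=\rho(z_j)e_j,\qquad \Big\|\sum_j\theta_jb_j\Big\|_u^2\asymp\sum_jz_j^{-2u}\theta_j^2\quad(-p_0\le u\le p_0+2s).$$
*The span of the $b_j$ is dense in each of these spaces $H_u$.*

*Proof.* By Theorem 3.1, $T_s^*T_s=\rho_s(N)^2$ with $N\sim_{p_0+s}\Lambda$. Let $(z_j,v_j)$ be an ordered orthonormal eigensystem of $N$. By (F3), $z_j\asymp x_j$. Put $b_j=z_j^{-s}\Lambda^sv_j$ and $e_j=T_sv_j/\rho_s(z_j)$. Since $|s-u|\le p_0+s$, (F1) and (F2) give
$$\Big\|\sum\theta_jb_j\Big\|_u=\Big\|\Lambda^{s-u}\sum\theta_jz_j^{-s}v_j\Big\|\asymp\Big\|N^{s-u}\sum\theta_jz_j^{-s}v_j\Big\|.$$
The same facts show that the span of the $v_j$ is dense in $H_{u-s}$. □

This basis plays the role of the wavelet–vaguelette decomposition of Donoho (1995), without any homogeneity of $T$. If $T$ is known and $r$ is observed in Gaussian white noise of level $\varepsilon$, the coordinates $\rho(z_j)\theta_j+\varepsilon\xi_j$ are sufficient. Since $s$ is free, every ball of every $H_p$ is comparable to an ellipsoid in such coordinates.

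For example, let $x_j\asymp1/j$ and $\rho(x)=x^a$. The classical rate for ellipsoids (Cavalier, 2008) shows that the minimax squared $H_u$ risk over the unit ball of $H_p$ is of order $\varepsilon^{4(p-u)/(2p+2a+1)}$. This holds for all $0\le u<p$, however small $p_0$ is.

Also, if $\Lambda^{2s}$ has finite trace, the Gaussian prior with covariance $\Lambda^{2s}$ makes the $\theta_j$ independent with variances $z_j^{2s}$. The posterior then has the diagonal form studied by Knapik, van der Vaart, and van Zanten (2011).

## 4 Risk bounds with an unknown operator

### 4.1 Regularized estimator

Let $\hat r$ and $\hat T$ be estimators such that $\hat T_s=\hat T\Lambda^s$ is bounded. Following JVV, define
$$\hat\varphi=\Lambda^sg_\alpha(\hat T_s^*\hat T_s)\hat T_s^*\hat r .\tag{4.1}$$
We assume that, for some $\gamma\ge1$ and all $t,\alpha>0$,
$$\sqrt t\,|g_\alpha(t)|\le\frac{\gamma}{\sqrt{t+\alpha}},\qquad|1-tg_\alpha(t)|\le\frac{\gamma\alpha}{t+\alpha}.\tag{4.2}$$
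This follows from their Assumption 4.1 and covers Tikhonov regularization, its iterates and the spectral cut-off. We write $\alpha=\rho_s(x)^2$, so that $x$ is the resolution of the estimator.

### 4.2 Error bound

**Theorem 4.1.** *Let $\mathrm L(p_0,0)$ hold with profile $\rho$, and let $0\le u\le s<p\le p_0+2s$. If $p>2s$, suppose that $\rho$ has order at least $p-2s$. There are constants $c,C>0$, depending only on $d,p_0,s,\gamma$, with the following property. If $\varphi\in H_p$, $y\ge x$ and*
$$\|(\hat T-T)g\|\le c\,\rho(y)\big(\|g\|+y^s\|g\|_s\big)\quad\text{for all } g\in H_s,\tag{4.3}$$
*then*
$$\|\hat\varphi-\varphi\|_u\le C\,y^{s-u}\Big\{\alpha^{-1/2}\|\hat r-\hat T\varphi\|+y^{p-s}\|\varphi\|_p\Big\}.$$

The bound is pathwise, so $y$ may be random. The condition on $\rho$ says that $\kappa(t)^2/t$ is nonincreasing for the link function at $(p,s)$. It follows from the concavity of $\kappa^2$ used in the proof of JVV's Theorem 4.1.

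If $\|\hat T-T\|\le h$, we may take $y=\max\{x,\rho^{-1}(h/c)\}$. For $\rho(x)=x^a$ and $\|\varphi\|_p\le1$ this gives
$$\|\hat\varphi-\varphi\|_s\le C\Big\{\alpha^{-1/2}\|\hat r-\hat T\varphi\|+\alpha^{\frac{p-s}{2(a+s)}}+h^{\frac{p-s}{a}}\Big\}.\tag{4.4}$$
The corresponding last term in JVV, from their (A.21), is $h^{(p-s)/(a+s)}$. The exponent $(p-s)/a$ appears, for known eigenfunctions, in Johannes and Schwarz (2013).

No procedure based on $(\hat r,\hat T)$ can improve this exponent in a compact scale. Take $b_j$ from Proposition 3.5, let $\Pi_j$ be the orthogonal projection onto it, and set $\hat T=T(I-\Pi_j)$ and $\hat r=0$. Then $h=\|\hat T-T\|\asymp z_j^a$. Both functions $\varphi=\pm b_j/\|b_j\|_p$ satisfy $\hat r=\hat T\varphi$, and their distance in $H_s$ is of order $h^{(p-s)/a}$.

### 4.3 Application 2: Nonparametric instrumental regression

Let $(Y_i,Z_i,W_i)$, $i\le n$, be an iid sample with $Y=\varphi(Z)+U$ and $\mathbb E[U|W]=0$, where $(Z,W)$ has density $f_{ZW}$ on $[0,1]^2$. We use the periodic Sobolev scale and $Tg(w)=\int g(z)f_{ZW}(z,w)\,dz$. Let $P_k$ be the projection onto frequencies $|j|\le k$, and let $D_k$ be its Dirichlet kernel. Set
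$$\hat r=\frac1n\sum_iY_iD_k(\cdot-W_i),\qquad\hat Tg=\frac1n\sum_ig(Z_i)D_k(\cdot-W_i).$$
These are the series estimators of JVV, except that $g$ is not truncated.

**Proposition 4.2.** *Let $\mathrm L(p_0,0)$ hold with a profile of order at least $\eta>0$. Suppose $\mathbb EU^4<\infty$ and $\|(I-P_k)T\|\le C_0\rho(1/k)$ for all $k\ge1$. Let $\varphi\in H_p$ with $1/2<s<p\le2s+\min(p_0,\eta)$. Let $k$ be the largest integer with $k^{2p+1}\le n\rho(1/k)^2$, and take $x=1/k$. Then the estimator (4.1) satisfies*
$$\mathbb E\|\hat\varphi-\varphi\|_u^2=O\big(k^{-2(p-u)}\big)\quad\text{for all }0\le u\le s.$$

*Proof.* The choice of $k$ gives $k/(n\alpha)\le x^{2(p-s)}\le1$. We use the Marcinkiewicz–Zygmund inequality in Hilbert space twice. First, $\hat r-\hat T\varphi=n^{-1}\sum U_iD_k(\cdot-W_i)$ is centred, so
$$\mathbb E\|\hat r-\hat T\varphi\|^4\le C(k/n)^2.$$
Second, point evaluation is bounded on $H_s$. Hence $\hat T_s$ is an average of iid operators with mean $P_kT_s$ and Hilbert–Schmidt norm at most $C\sqrt k$. Every moment of $\zeta=\|\hat T_s-P_kT_s\|/\sqrt\alpha$ is therefore bounded in $n$.

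Now
$$\|(\hat T-T)g\|\le\rho(x)\big(C_0\|g\|+\zeta x^s\|g\|_s\big).$$
Since $\rho(\lambda x)\ge\lambda^\eta\rho(x)$ for $\lambda\ge1$, condition (4.3) holds with $y=\lambda x$ and $\lambda=\max(1,C_0/c,\zeta/c)^{1/\eta}$. Theorem 4.1 and the Cauchy–Schwarz inequality complete the proof. □

The rate is $n^{-2(p-u)/(2p+2a+1)}$ in the finitely smoothing case and $(\log n)^{-(p-u)/a}$ in the infinitely smoothing case. These are the rates known to be minimax under direct links (Chen and Reiss, 2011; Chen and Christensen, 2018, Appendix B).

**Remark 4.1.** For $\rho(x)=x^a$ and $p\le a+2s$, Proposition 4.3(i) of JVV assumes $\mathbb E\|\hat T-T\|^2=O(n^{-2\tau/(2\tau+1)})$ with $\tau>p+a$. Under $\mathrm L(p_0,0)$ their series estimator of dimension $k$ cannot meet this hypothesis. Its rank gives $\|\hat T-T\|\gtrsim k^{-a}$, and the variance of $\hat T1$ is at least $(k-1-\|T1\|^2)/n$. Hence $\mathbb E\|\hat T-T\|^2\gtrsim n^{-2a/(2a+1)}$. Proposition 4.2 avoids the difficulty because Theorem 4.1 tolerates an operator error of order $\rho(x)$.

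We finally verify the assumptions in a triangular model. Identify $[0,1]$ with the circle and let
$$Z=\psi(W+V),\tag{4.5}$$
where $W$ is uniform, $V$ is independent of $W$ with density $f_V$, and $\psi$ is an orientation-preserving homeomorphism. Suppose that the Fourier coefficients of $f_V$ satisfy $|\mathcal Ff_V(j)|\asymp\rho(1/|j|)$ for $j\ne0$, where $\rho$ is an index function of order at least $\eta>1/2$. Wrapped Laplace and Gaussian errors are both allowed.

Then $T=KS$, where $K$ is convolution with $f_V(-\cdot)$ and $Sg=g\circ\psi$. In both cases below $S$ is bounded, so $\|(I-P_k)T\|\le C_0\rho(1/k)$.

**Proposition 4.3.** *In model (4.5):*

*(i) If $\psi$ is a $C^\infty$ diffeomorphism, then $\mathrm L(p,s)$ holds with profile $\rho$ for all $0\le s<p$.*

*(ii) Let $\psi$ be piecewise linear with at least one kink. Then $\mathrm L(p,s)$ holds with profile $\rho$ if $p<2s+1/2$, and it holds with no link function otherwise. The direct link (2.2) fails for every index function.*

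*(iii) In case (ii), let $\rho(x)=x^a$, $\varphi=1$, $\hat T=T$ and $\hat r=r$. For every scheme satisfying (4.2) and every $p>2s+1/2$, the error $\|\hat\varphi-\varphi\|_s$ is not $O(x^{p-s})$ as $x\to0$.*

*Proof.* The operator $\rho^{-1}((K^*K)^{1/2})$ is diagonal in the Fourier basis. Because $\rho$ has positive order, its eigenvalues are comparable to those of $\Lambda$. So $K$ satisfies $\mathrm L(q,0)$ for every $q>0$. Moreover $S^*h=(h/\psi')\circ\psi^{-1}$, and the inverses of $S$ and $S^*$ are obtained by replacing $\psi$ with $\psi^{-1}$.

In case (i) these four operators preserve every $H_q$. In case (ii) they preserve $H_q$ for $0<q<1/2$, since bi-Lipschitz substitutions do, and so does multiplication by a step function (Strichartz, 1967). Proposition 3.3 and Theorem 3.1 give the positive assertions.

For the negative ones, let $\psi'$ jump at $w_0$. Since $\eta>1/2$, we have $f_V\in L^2$, so $K^*$ maps $L^2$ boundedly into the continuous functions.

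Suppose $\mathrm L(p,s)$ holds with $p\ge2s+1/2$. By (F2), each eigenvector $v$ of $T_s^*T_s$, with eigenvalue $\mu>0$, lies in $H_{p-s}$. The continuous function $h=K^*T_sv$ satisfies $S^*h=\mu\Lambda^{-s}v\in H_{1/2}$. A function in $H_{1/2}$ cannot have a jump, so $h(w_0)=0$. The eigenvectors form a basis, hence $(K^*T_sv)(w_0)=0$ for all $v\in H$. This is false for $v=1$.

Likewise, (2.2) and (F2) would put the constant $1$ in the range of $S^*K^*$. But $S^*h=1$ means $h=\psi'$, which is discontinuous. This proves (ii).

For (iii), write $A=T_s^*T_s=N^{2(a+s)}$ and suppose the error is $O(x^{p-s})$. By (4.2), $|1-tg_\alpha(t)|\ge1/2$ for $t\le\alpha/(4\gamma^2)$. Hence the spectral components $v_k$ of the function $1$ on $\{2^{-k-1}<N\le2^{-k}\}$ satisfy $\|v_k\|\le C2^{-k(p-s)}$.

Put $h_k=K^*T_sA^{-1}v_k$, so that $\Lambda^sS^*h_k=v_k$. By (ii) and (F2), and because $K^*$ is bounded from $L^2$ to $H_a$,
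$$\|h_k\|\le C\|N^{-s}v_k\|\le C2^{k(2s-p)},\qquad\|h_k\|_a\le C\|A^{-1/2}v_k\|\le C2^{k(a+2s-p)}.$$
By interpolation, $h=\sum h_k$ converges in $H_b$ for $1/2<b<\min(a,p-2s)$. So $h$ is continuous and $S^*h=1$, which is again impossible. □

The threshold $p=2s+1/2$ is therefore a real limit for the estimator in this model. Iterating the Tikhonov scheme does not move it, whereas raising the order of the penalty by one raises it by two.

## A Technical appendix

### A.1 Proof of Theorem 3.2

The first lemma is the Hilbert space case of the interpolation theorem of Peetre (1968). We include the proof to fix the constant.

**Lemma A.1.** *Let $P,Q$ be bounded and nonnegative, and let $\omega$ be an index function of order at least $q>0$. If $\|Sg\|\le m\|g\|$ and $\|\omega(P)Sg\|\le m\|\omega(Q)g\|$ for all $g$, then $\|P^qSg\|\le2m\|Q^qg\|$ for all $g$.*

*Proof.* Define $\theta$ by $\theta(\omega(x)^2)=x^{2q}$. It is increasing and $\theta(y)/y$ is nonincreasing, so its least concave majorant lies between $\theta$ and $2\theta$. That majorant has the form $by+\int\min(y,t)\,\nu(dt)$, with $b\ge0$ and a positive measure $\nu$ on $(0,\infty)$. Therefore
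$$\tilde\theta(y)=by+\int\frac{ty}{t+y}\,\nu(dt)$$
satisfies $\theta/2\le\tilde\theta\le2\theta$. For any nonnegative $A$,
$$\langle tA(t+A)^{-1}g,g\rangle=\min_{g_0+g_1=g}\big\{t\|g_0\|^2+\langle Ag_1,g_1\rangle\big\}.$$
Applying $S$ to the optimal decomposition for $A=\omega(Q)^2$ and integrating in $t$, we get
$$\langle\tilde\theta(\omega(P)^2)Sg,Sg\rangle\le m^2\langle\tilde\theta(\omega(Q)^2)g,g\rangle .$$
Comparing $\tilde\theta$ with $\theta$ finishes the proof. □

**Lemma A.2.** *Let $M,N$ be bounded, positive and invertible. Let $f$ be an index function with $f(M)^2=S^*f(N)^2S$, where $S$ is invertible. If $t,q>0$ and $x^tf(x)^2$ has order at least $q$, then*
$$\|N^qSM^{-q}\|\le2\max\{\|S\|,\ \|N^t(S^*)^{-1}M^{-t}\|\},\tag{A.1}$$
$$\|M^qS^{-1}N^{-q}\|\le2\max\{\|S^{-1}\|,\ \|M^tS^*N^{-t}\|\}.\tag{A.2}$$

*Proof.* Let $\omega(x)=x^tf(x)^2$. Since $f(N)^2S=(S^*)^{-1}f(M)^2$, we have
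$$\omega(N)S\,\omega(M)^{-1}=N^t(S^*)^{-1}M^{-t}.$$
Lemma A.1 gives (A.1). Exchanging $M$ with $N$ and $S$ with $S^{-1}$ gives (A.2). □

The function $f$ does not appear in (A.1) and (A.2). We now use these inequalities to bound the unknown constant by a smaller power of itself, an absorption argument in the spirit of Wolff (1982).

*Proof of Theorem 3.2(i).* Suppose first that $\Lambda$ and $M$, and hence $N$, are invertible. Put
$$\Gamma(t)=\max\{\|N^t\Lambda^{-t}\|,\|\Lambda^tN^{-t}\|\},\qquad\Gamma=\Gamma(q+\sigma)<\infty .$$
Taking adjoints shows that $\Gamma(-t)=\Gamma(t)$. By (F1), $\Gamma(t)\le\Gamma^{|t|/(q+\sigma)}$ for $|t|\le q+\sigma$.

The operator $S=N^\sigma\Lambda^{-\sigma}$ satisfies $f(M)^2=S^*f(N)^2S$ and $\|S^{\pm1}\|\le\Gamma(\sigma)$. Lemma A.2 applies with $t=q$, because $f$ is increasing. The four operators in that lemma factor as
$$N^qSM^{-q}=(N^{q+\sigma}\Lambda^{-q-\sigma})(\Lambda^qM^{-q}),\qquad N^q(S^*)^{-1}M^{-q}=(N^{q-\sigma}\Lambda^{\sigma-q})(\Lambda^qM^{-q}),$$
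$$M^qS^{-1}N^{-q}=(M^q\Lambda^{-q})(\Lambda^{q+\sigma}N^{-q-\sigma}),\qquad M^qS^*N^{-q}=(M^q\Lambda^{-q})(\Lambda^{q-\sigma}N^{\sigma-q}).$$
The operator $\Lambda^qM^{-q}$ and its inverse have norm at most $d$. Hence
$$\Gamma\le2d\max\{\Gamma(\sigma),\,d\,\Gamma(q-\sigma)\}\le\max\Big\{2d\,\Gamma^{\frac{\sigma}{q+\sigma}},\ 2d^2\,\Gamma^{\frac{|q-\sigma|}{q+\sigma}}\Big\}.$$
So either $\Gamma\le(2d)^{(q+\sigma)/q}$ or $\Gamma\le(2d^2)^{(q+\sigma)/(2\min(q,\sigma))}$. Both bounds are at most the stated constant.

In general, put $\Lambda_\epsilon=(\Lambda^{2q}+\epsilon)^{1/(2q)}$ and $M_\epsilon=(M^{2q}+\epsilon)^{1/(2q)}$. These are invertible, and $M_\epsilon\sim_q\Lambda_\epsilon$ with constant $d$. The corresponding operators $N_\epsilon$ converge to $N$ in norm, by continuity of the functional calculus. The relation $N_\epsilon\sim_{q+\sigma}\Lambda_\epsilon$ passes to the limit with the same constant. □

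*Proof of Theorem 3.2(ii).* Choose $D$ such that each $R\in\{S,S^{-1},S^*,(S^*)^{-1}\}$ satisfies $\|R\|\le D$ and $\|N^qRg\|\le D\|N^qg\|$. These bounds persist when $N$ is replaced by $(N^{2q}+\epsilon)^{1/(2q)}$. By the same limit argument we may assume that $N$, and hence $M$, is invertible.

Decrease $\eta$ so that $t=q-2\eta>0$. Then $x^tf(x)^2$ has order at least $q$, so Lemma A.2 applies. Lemma A.1 with $\omega(x)=x^q$ gives $\|N^tRN^{-t}\|\le2D$ for the four operators $R$.

Let $\Gamma=\max\{\|N^qM^{-q}\|,\|M^qN^{-q}\|\}$. By (F1), the right sides of (A.1) and (A.2) are at most $4D\Gamma^{t/q}$. Since
$$N^qM^{-q}=(N^qS^{-1}N^{-q})(N^qSM^{-q}),\qquad M^qN^{-q}=(M^qS^{-1}N^{-q})(N^qSN^{-q}),$$
we obtain $\Gamma\le4D^2\Gamma^{t/q}$. That is, $\Gamma\le(2D)^{q/\eta}$. □

### A.2 Proof of Theorem 3.1

(i) The case $s'=s$ is (F1). Otherwise let $q=p-s$ and $\sigma=s'-s$, and write $T_s^*T_s=\rho_s(M)^2$ with $M\sim_q\Lambda$. Define $N$ by
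$$\rho_{s'}(N)^2=T_{s'}^*T_{s'}=\Lambda^\sigma\rho_s(M)^2\Lambda^\sigma .$$
Theorem 3.2(i) with $f=\rho_s$ gives $N\sim_{q+\sigma}\Lambda$. Since $p'-s'\le q+\sigma$, (F1) gives the result.

(ii) Let $q=p'-s'$, $\sigma=s-s'$ and $f=\rho_{s'}$. Since $q+\sigma\le p-s$, we have $T_s^*T_s=N^{2\sigma}f(N)^2$ with $N\sim_{q+\sigma}\Lambda$. By (F1), the map $\Lambda^\sigma h\mapsto N^\sigma h$ extends to a bounded invertible operator $S$, and $S\Lambda^\sigma=\Lambda^\sigma S^*=N^\sigma$. Cancelling $\Lambda^\sigma$ on both sides of $T_s^*T_s=\Lambda^\sigma T_{s'}^*T_{s'}\Lambda^\sigma$ yields
$$T_{s'}^*T_{s'}=S^*f(N)^2S .$$

For $g=\Lambda^\sigma h$,
$$\|N^qSg\|=\|N^{q+\sigma}h\|\asymp\|\Lambda^qg\|\asymp\|N^qg\|,$$
and the equivalence extends to all $g$ by density. Since $|q-\sigma|\le q+\sigma$, (F1) and (F2) also give
$$\|N^qS^*g\|\asymp\|\Lambda^{q-\sigma}N^\sigma g\|\asymp\|N^qg\|.$$
By Theorem 3.2(ii), $T_{s'}^*T_{s'}=f(M)^2$ with $M\sim_qN\sim_q\Lambda$. □

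### A.3 Proof of Theorem 4.1

We compare the true and estimated operators after adding a multiple of the identity, a standard device in learning theory (see Rastogi and Mathé, 2023). Put $A=T_s^*T_s$, $\hat A=\hat T_s^*\hat T_s$ and $\beta=\rho_s(y)^2\ge\alpha$. By Theorem 3.1, $A=\rho_s(N)^2$, where $N\sim_{p_0+s}\Lambda$ with some constant $D$.

Let $v\in\{s,\,s-u,\,p-s\}$. Then $0\le v\le p_0+s$, and $\rho_s$ has order at least $v$. Treating $z\le y$ and $z>y$ separately, we find $z^{2v}\le y^{2v}(1+\rho_s(z)^2/\beta)$. Hence
$$\|\Lambda^vg\|\le D\|N^vg\|\le Dy^v\|(I+A/\beta)^{1/2}g\|.\tag{A.3}$$

Take $c=1/(2D+2)$. Condition (4.3) and (A.3) with $v=s$ give
$$\|(\hat T_s-T_s)g\|\le c\rho(y)\big(\|\Lambda^sg\|+y^s\|g\|\big)\le\tfrac12\|(A+\beta)^{1/2}g\|.$$
By the triangle inequality, $\|(A+\beta)^{1/2}g\|\le2\|(\hat A+\beta)^{1/2}g\|$. Let $R=(I+\hat A/\alpha)^{-1/2}$. Since $\beta\ge\alpha$, (A.3) now yields
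$$\|\Lambda^vR\|=\|R\Lambda^v\|\le2Dy^v.\tag{A.4}$$

Write $\varphi=\Lambda^pw$, so that $\|w\|=\|\varphi\|_p$. Then
$$\Lambda^{-u}(\hat\varphi-\varphi)=\Lambda^{s-u}\Big\{g_\alpha(\hat A)\hat T_s^*(\hat r-\hat T\varphi)-\big(I-g_\alpha(\hat A)\hat A\big)\Lambda^{p-s}w\Big\}.$$
By (4.2),
$$\|R^{-1}g_\alpha(\hat A)\hat T_s^*\|\le\gamma\alpha^{-1/2},\qquad\|R^{-1}(I-g_\alpha(\hat A)\hat A)R^{-1}\|\le\gamma .$$
Therefore
$$\|\hat\varphi-\varphi\|_u\le\gamma\|\Lambda^{s-u}R\|\Big\{\alpha^{-1/2}\|\hat r-\hat T\varphi\|+\|R\Lambda^{p-s}\|\,\|w\|\Big\},$$
and (A.4) completes the proof. □
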